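# Logarithmic Memory in High Dimensional Dynamic Covariance Matrices with Homogeneous Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A homogeneous structure divides the $p$ components of a time series into a few large groups, each sharing its GARCH coefficients. We ask how the eigenvalues of the resulting dynamic covariance matrix behave when the innovations are exchangeable and uncorrelated but subject to common shocks, as under the multivariate Student distribution. We treat GARCH$(m,s)$ errors, $m,s\ge1$, with positive coefficients and finite variance, under a moment condition and assuming that one group has the heaviest tail. We show that the $k$th largest idiosyncratic eigenvalue is determined, on the log scale and up to $o_P(\sqrt{\log p})$ uniformly in $k$, by $\log(p/k)$ and the last $c\log(p/k)$ common shocks, for an explicit $c$. For GARCH(1,1) errors we also find the limit law, at the scale $(\log p)^{1/3}$, of the remainder for the top eigenvalues.

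When the accumulated shocks have positive long run variance, as they do for every non-Gaussian scale mixture of normals, there are two consequences: (1) the strong mixing coefficient tends to its maximal value $1/4$ at all lags up to $(1-\delta)c\log p$, so no mixing rate is free of the dimension; (2) a single cross-section estimates the growth exponent of the eigenvalues at the rate $(\log p)^{-1/2}$, although this exponent depends on the law of the common shocks. For Student innovations, no estimator based on $n$ cross-sections can improve on the rate $(n+\log p)^{-1/2}$.

## 1 Introduction

### 1.1 Motivation

Large conditional covariance matrices are basic inputs to portfolio allocation and risk management, and their eigenvalues describe how risk is spread over the possible portfolios. To keep the number of unknowns manageable, Ke et al. (2022), building on Guo et al. (2017), combined a varying coefficient factor model with GARCH errors whose coefficients take only a few distinct values. With $p$ individuals observed over $n$ periods, this homogeneous structure gives an effective sample size of $pn$. Their theory assumes, in its condition (C1), that the whole $p$ dimensional series is strongly mixing at a geometric rate which does not depend on $p$.

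The model itself only requires the errors to be conditionally uncorrelated, and uncorrelated errors need not be independent. Idiosyncratic volatilities move together (Herskovic et al., 2016), and the widely used multivariate Student distribution (Fiorentini et al., 2003) multiplies all innovations by one random scale. Suppose such common shocks are independent over time. Each individual then forgets them geometrically fast. Does the covariance matrix forget them too?

The existing theory of GARCH processes does not answer this question. Geometric mixing is known in fixed dimension, see Carrasco and Chen (2002), Francq and Zakoïan (2006) and Boussama et al. (2011), but Han and Wu (2019) warn that such results can mislead when the dimension grows. A single conditional variance has a power tail, see Kesten (1973), Goldie (1991) and Basrak et al. (2002). This determines the largest of $p$ variances when the individuals are independent, but not under common shocks.

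The closest ideas come from elsewhere. Buraczewski et al. (2016) and Mentemeier and Xiao (2023) show that a perpetuity which reaches a level $e^x$ typically takes a time proportional to $x$ to do so. Gabaix et al. (2016) show that the upper tail of a random growth model responds slowly to a change of parameters. Mallein and Miłoś (2019) show that, in an environment varying randomly in time, the maximum of a branching random walk at a given generation follows a sum of log-Laplace transforms. A sum of the same kind appears below. In our problem, however, the series is stationary, the relevant horizon is selected by the rank of the eigenvalue, and for higher order GARCH errors there is no underlying random walk.

In this paper we show, under the conditions in Appendix A, that the spectrum at one date is a record of the common shocks over the preceding $c\log p$ periods. The larger the eigenvalue, the further back it reaches. We then derive the consequences for mixing and for estimation.

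### 1.2 The models

Following Ke et al. (2022), let $X_t$ be a $q$ dimensional factor and let the components of $Y_t=(y_{1,t},\dots,y_{p,t})^T$ satisfy
$$y_{i,t}=a_{i,0}(X_{t-1}^T\beta_i)+X_t^Ta_i(X_{t-1}^T\beta_i)+\epsilon_{i,t},\qquad \epsilon_{i,t}=\sigma_{i,t}v_{i,t}. \tag{1.1}$$
The individuals fall into $G$ groups. Within a group, suppressing its label,
$$\sigma_{i,t}^2=\alpha_0+\sum_{j=1}^m\alpha_j\epsilon_{i,t-j}^2+\sum_{j=1}^s\gamma_j\sigma_{i,t-j}^2. \tag{1.2}$$
The *common shocks* $F_t$, $t\in\mathbb Z$, are i.i.d. random distributions on $\mathbb R$. Given all of them, the innovations are independent and
$$v_{i,t}\sim F_t,\qquad \int v\,F_t(dv)=0. \tag{1.3}$$
Unconditionally, $Ev_{i,t}^2=1$. Let $\mathcal F_t$ be generated by the factors and errors up to time $t$, and let $\mathbf A_t$ have rows $a_i(X_{t-1}^T\beta_i)^T$. Then
$$\operatorname{cov}(Y_t\mid\mathcal F_{t-1})=\mathbf A_t\operatorname{cov}(X_t\mid X_{t-1})\mathbf A_t^T+\Sigma_{0,t},\qquad \Sigma_{0,t}=\operatorname{diag}(\sigma_{1,t}^2,\dots,\sigma_{p,t}^2). \tag{1.4}$$
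We write $\lambda_{1,t}\ge\dots\ge\lambda_{p,t}$ for the eigenvalues of $\Sigma_{0,t}$.

**Remark 1.** By de Finetti's theorem, (1.3) describes all standardised innovations which are i.i.d. over time, and infinitely exchangeable and uncorrelated over individuals. Independent individuals correspond to non-random $F_t$.

**Remark 2.** The main example is a *scale mixture of normals*, $v_{i,t}=\zeta_te_{i,t}$. Here the $e_{i,t}$ are i.i.d. $N(0,1)$, and the $\zeta_t>0$ are i.i.d., independent of the $e_{i,t}$, with $E\zeta_t^2=1$. Taking $\zeta_t^2=(\nu-2)/\chi^2_\nu$, $\nu>2$, gives multivariate Student innovations.

## 2 Estimation procedure

We first define the quantities which govern the spectrum, and then estimate them from one cross-section.

### 2.1 The exponent and the accumulated shocks

Fix a group and an individual in it, and drop the index $i$. Put $c_j(t)=\alpha_jv_t^2+\gamma_j$ for $j\ge1$, where $\alpha_j=0$ for $j>m$ and $\gamma_j=0$ for $j>s$. Let $U(a,a)=1$ and
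$$U(a,b)=\sum_{a=t_0<t_1<\dots<t_r=b}\ \prod_{l=0}^{r-1}c_{t_{l+1}-t_l}(t_l),\qquad a<b, \tag{2.1}$$
the sum running over all increasing integer paths from $a$ to $b$. This is a function of $v_a,\dots,v_{b-1}$, and the stationary solution of (1.2) is
$$\sigma_t^2=\alpha_0\sum_{j\ge0}U(t-j,t). \tag{2.2}$$
Let $P_F$ and $E_F$ denote probability and expectation given all common shocks, and define
$$W(a,b;u)=\log E_F\,U(a,b)^u,\qquad \Lambda(u)=\lim_{j\to\infty}j^{-1}EW(0,j;u).$$
The *exponent* $\kappa$ is the positive zero of $\Lambda$, and the *accumulated shock* over $[a,b)$ is $W(a,b)=W(a,b;\kappa)$. Finally, let
$$\mu=\Lambda'(\kappa)>0,\qquad \tau^2=\lim_{j\to\infty}j^{-1}\operatorname{var}W(0,j),\qquad N_k=\Big\lfloor\frac{\log(p/k)}{\kappa\mu}\Big\rfloor,\qquad N=N_1.$$
Lemmas 1–3 in Appendix B show that these quantities exist. When $G>1$, they refer to the *leading group*, the one with the smallest exponent.

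For $m=s=1$ they are explicit. With
$$g_t(u)=\log\int(\alpha_1v^2+\gamma_1)^uF_t(dv),$$
we have $\Lambda(u)=Eg_t(u)$, $W(a,b)=\sum_{t=a}^{b-1}g_t(\kappa)$ and $\tau^2=\operatorname{var}g_t(\kappa)$.

**Remark 3.** The exponent is not Kesten's tail index $\kappa_0$ of a single variance. For $m=s=1$, that index solves $Ee^{g_t(\kappa_0)}=1$, whereas $Eg_t(\kappa)=0$. By Jensen's inequality, $\kappa_0<\kappa$ when $\tau>0$.

### 2.2 Estimation from one cross-section

Let $Z_{1,t}\ge\dots\ge Z_{p,t}$ be the ordered values of $\log(1+y_{i,t}^2)$. We use
$$\hat\kappa=\frac{\log p}{Z_{1,t}},\qquad \widehat W_{k,t}=\hat\kappa Z_{k,t}-\log(p/k). \tag{2.3}$$
The first is an estimator of the type of de Haan and Resnick (1980). The second estimates the path of the accumulated shocks, after removal of a linear trend. Neither requires the factors, the loadings, the groups or the GARCH coefficients to be known.

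## 3 Asymptotic properties

Conditions (A1)–(A4) are listed in Appendix A. They require finitely many groups, each of size proportional to $p$, positive GARCH coefficients with $m,s\ge1$, finite variance, a moment condition ensuring that $\kappa$ exists, and a unique leading group. All limits are taken as $p\to\infty$, and $B$ is a two-sided standard Brownian motion.

**Theorem 1 (Spectrum).** *Under (A1)–(A4), for each $t$,*
$$\max_{1\le k\le p}\big|\kappa\log\lambda_{k,t}-\log(p/k)-W(t-N_k,t)\big|=o_P(\sqrt{\log p}). \tag{3.1}$$
*The same holds with $Z_{k,t}$ in place of $\log\lambda_{k,t}$. It also holds for the eigenvalues of the full matrix (1.4), with the maximum taken over $k>q$. In particular, for $t=\lfloor aN\rfloor$ and $k=\lceil p^{1-b}\rceil$,*
$$N^{-1/2}\{\kappa\log\lambda_{k,t}-b\log p\}\ \xrightarrow{d}\ \tau\{B(a)-B(a-b)\}, \tag{3.2}$$
*jointly for finitely many $(a,b)\in\mathbb R\times[0,1]$.*

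**Theorem 2 (Remainder).** *Assume (A1)–(A4) and $m=s=1$. Then $\chi=\Lambda''(\kappa)>0$ and, for fixed $k$,*
$$\frac{\kappa\log\lambda_{k,t}-\log p-\sum_{j=1}^Ng_{t-j}(\kappa)}{N^{1/3}}\ \xrightarrow{d}\ \Big(\frac{2\chi\tau^4}{\mu^2}\Big)^{1/3}\max_{y\in\mathbb R}\{B(y)-y^2\}.$$

When $\tau>0$, Theorem 1 shows that no deterministic normalisation gives $\lambda_{1,t}$ a Fréchet limit. Its logarithm is asymptotically Gaussian, and over time it follows the process $B(a)-B(a-1)$ of Slepian (1961), whose correlation decays linearly. In the GARCH(1,1) case, each of the last $N$ shocks enters the leading term with the same weight. Theorem 2 shows that the error of this description then has the exact order $(\log p)^{1/3}$. The maximum in its limit was studied by Groeneboom (1989).

Next, let $\alpha^\epsilon(l)$ be the supremum of $|P(D\cap D')-P(D)P(D')|$ over $D\in\sigma(\epsilon_{i,t}:i\le p,\,t\le0)$ and $D'\in\sigma(\epsilon_{i,t}:i\le p,\,t\ge l)$. Define $\alpha^Y(l)$ in the same way from the returns. Both are at most $1/4$.

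**Theorem 3 (Mixing).** *Assume (A1)–(A4).*

*(i) If $\tau>0$ and $0<\delta<1$, then $\alpha^\epsilon(l)\to1/4$ and $\alpha^Y(l)\to1/4$, uniformly over $1\le l\le(1-\delta)\log p/(\kappa\mu)$.*

*(ii) For scale mixtures of normals, $\alpha^\epsilon(l)\le Cp\varrho^{\,l}$ for all $p$ and $l$. Here $\varrho<1$ is the largest, over the groups, of the positive roots of $\sum_{j\ge1}(\alpha_j+\gamma_j)\varrho^{-j}=1$.*

**Theorem 4 (Estimation).** *(i) Under (A1)–(A4),*
$$\sqrt{\log p}\,(\hat\kappa-\kappa)\xrightarrow{d}N(0,\kappa\tau^2/\mu),$$
$$\max_{k\le p}\Big|\widehat W_{k,t}-W(t-N_k,t)+\frac{\log(p/k)}{\log p}W(t-N,t)\Big|=o_P(\sqrt{\log p}).$$

*(ii) Take a model satisfying (A1) and (A2), with $G=1$ and Student innovations. For $\theta\in[-1,0]$, let $P_\theta$ be the model in which $\alpha_0,\dots,\alpha_m$ are multiplied by $e^\theta$, and let $\kappa(\theta)$ be its exponent. There is $c>0$ such that, for any $n=n(p)\ge1$ and any estimator $\tilde\kappa$ based on $X_0,\dots,X_n,Y_1,\dots,Y_n$,*
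$$\liminf_{p\to\infty}\int_{-1}^0P_\theta\Big(|\tilde\kappa-\kappa(\theta)|\ge\frac{c}{\sqrt{n+\log p}}\Big)d\theta\ge\frac14.$$

Theorem 3 shows that condition (C1) of Ke et al. (2022) fails whenever $\tau>0$. This does not contradict their theorems, which assume (C1), but it limits the innovations to which they apply.

Theorem 4 shows that the same memory is a source of information. Under common shocks, a cross-sectional statistic usually converges to a random limit (Andrews, 2005), because only one shock has been drawn. Here one cross-section is worth of the order of $\log p$ draws. By part (ii) it is worth no more, even when only one scalar is unknown. Hence $\hat\kappa$ has the optimal rate in that family whenever $n=O(\log p)$.

## 4 Examples

The following result verifies $\tau>0$ in two cases.

**Proposition 1.** *Assume (A1).*

*(i) Every scale mixture of normals satisfies (A3), and has $\tau>0$ unless $\zeta_t$ is constant.*

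*(ii) Let $m=s=1$, and let $F_t$ be standard normal or unit variance Laplace, each with probability $1/2$. Then (A3) holds and $\tau>0$.*

Combining part (i) with Theorem 3, under any non-Gaussian scale mixture the errors need a lag of exact order $\log p$ to mix. For Student innovations this is true however large the degrees of freedom are.

Non-Gaussian scale mixtures have correlated squares, which Ke et al. (2022) exclude by a weak correlation condition. Part (ii) shows that removing this correlation does not restore mixing. There $E_Fv_{i,t}^2=1$, so both the innovations and their squares are exactly uncorrelated across individuals, and Theorem 3(i) still applies.

## 5 Conclusion

Under (A1)–(A4) and with $\tau>0$, the spectrum of a dynamic covariance matrix with homogeneous structure retains the common shocks of the last $\log p/(\kappa\mu)$ periods, arranged by rank. This rules out dimension-free mixing, and it allows a feature of the law of the shocks to be learnt on a single day.

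Some questions remain open. The two parts of Theorem 3 agree in order but not in the constant, Theorem 2 is proved only for GARCH(1,1), and pure ARCH errors are not covered. The approximations improve with $\log p$, and we have not studied their accuracy at practical dimensions.

## Appendix A. Assumptions and notations

**(A1)** $G$ is fixed and each group contains at least a fixed fraction of the individuals. In each group, $m,s\ge1$, the coefficients $\alpha_0,\dots,\alpha_m,\gamma_1,\dots,\gamma_s$ are fixed and positive, and $\sum_{j\ge1}(\alpha_j+\gamma_j)<1$. The errors are the stationary solution of (1.2).

**(A2)** $\{X_t\}$ is a stationary Markov process with finite variance, independent of the innovations and the common shocks. The triples $(\beta_i,a_{i,0},a_i)$ belong to a fixed finite set.

**(A3)** (1.3) holds and $F_t(\{0\})=0$. For each group there is $\bar u>1$ with $Eg_t(\bar u)^4<\infty$ and $\Lambda(\bar u)>0$.

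**(A4)** Exactly one group attains the smallest exponent.

**Remark 4.** The finiteness in (A2) is the homogeneous structure of the mean, and gives $\max_i|y_{i,t}-\epsilon_{i,t}|=O_P(1)$. The function $g_t$ is defined by the formula in Section 2.1 for all orders. Since $\Lambda(u)\ge Eg_t(u)$ by Lemma 1, the last part of (A3) holds if $Eg_t(\bar u)>0$. Condition (A4) is void when $G=1$.

Below, $c$ and $C$ denote positive constants which may change between occurrences. Put $A_t=\alpha_1v_t^2+\gamma_1$ and $\xi_t=1+|g_t(\bar u)|$. Since $A_t\ge\gamma_1$, Jensen's inequality and (A3) give
$$|g_t(u)|\le C\xi_t\quad(0\le u\le\bar u),\qquad \max_{|t|\le M}\xi_t=O_P(M^{1/4}). \tag{A.1}$$
Splitting off the last step in (2.1) and using induction gives $EU(0,j)\le\varrho^{\,j}$.

## Appendix B. Proof of Theorem 1

Lemmas 1–4 concern a single group.

**Lemma 1.** *There is a constant $K$ such that, for $a\le b\le d$ and $0\le u\le\bar u$,*
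$$0\le\log U(a,d)-\log U(a,b)-\log U(b,d)\le K,$$
$$0\le W(a,d;u)-W(a,b;u)-W(b,d;u)\le uK.$$
*The limit $\Lambda(u)$ exists, $|EW(0,j;u)-j\Lambda(u)|\le uK$, and $W(-j,0;u)/j\to\Lambda(u)$ almost surely. The function $\Lambda$ has a unique zero $\kappa$ in $(0,\bar u)$, and $\kappa>1$.*

*Proof.* The paths in (2.1) from $a$ to $d$ which visit $b$ contribute $U(a,b)U(b,d)$. The others contribute
$$\sum_{a\le a'<b<d'\le d}U(a,a')\,c_{d'-a'}(a')\,U(d',d),$$
where only $d'-b<\max(m,s)$ matters. Positivity of the coefficients gives $c_{d'-a'}(a')\le Cc_{b-a'}(a')$. Also $U(d',d)\le\gamma_1^{-(d'-b)}U(b,d)$, and $\sum_{a'}U(a,a')c_{b-a'}(a')=U(a,b)$. So these paths contribute at most $CU(a,b)U(b,d)$. This proves the first display, and conditional independence gives the second.

As $W(t,t+1;u)=g_t(u)$, we get
$$|W(0,j;u)|\le C\sum_{t=0}^{j-1}\xi_t. \tag{B.1}$$
Fekete's lemma, applied to $-EW$ and to $EW+uK$, gives the limit and the bound on $EW$. The subadditive ergodic theorem (Kingman, 1968) gives the almost sure convergence. Thus $\Lambda$ is a uniform limit of continuous convex functions. It satisfies $\Lambda(0)=0$, $\Lambda(1)\le\log\varrho<0$ and $\Lambda(\bar u)>0$, which proves the last claim. ∎

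Put $L(a,b)=U(a,b)^\kappa e^{-W(a,b)}$, so that $E_FL(a,b)=1$. With $C_0=e^{\kappa K}$, Lemma 1 gives
$$C_0^{-1}\le\frac{L(a,d)}{L(a,b)L(b,d)}\le C_0. \tag{B.2}$$
Hence, if a block is reweighted by its $L$, the marginal density of any sub-block is within a factor $C_0^2$ of the $L$ of that sub-block.

**Lemma 2.** *The limit $\tau^2$ exists. As $M\to\infty$, the process $M^{-1/2}W(\lfloor aM\rfloor,\lfloor bM\rfloor)$, $a\le b$, converges weakly to $\tau\{B(b)-B(a)\}$ in the topology of locally uniform convergence.*

*Proof.* By Lemma 1, $|EW(a,b)|\le\kappa K$. By stationarity and Lemma 1 again, it suffices to treat $\bar W(0,j)$, $j\le M$, where $\bar W=W-EW$.

For a dyadic interval $I$ of length $2^r$, $r\ge1$, let $D_I$ be $\bar W$ on $I$ minus the sum of $\bar W$ on its two halves. For each $r$, the $D_I$ are i.i.d., centred and bounded by $\kappa K$. Splitting $[0,j)$ into maximal dyadic intervals gives
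$$\bar W(0,j)=\sum_{t=0}^{j-1}\bar W(t,t+1)+\sum_{r\ge1}\ \sum_{I\subset[0,j),\,|I|=2^r}D_I+O(\log(j+1)).$$
By Doob's inequality, the maximum over $j\le M$ of the contribution of the levels $r>J$ has $L^2$ norm at most $C2^{-J/2}\sqrt M$.

At multiples of $2^J$, the first sum and the levels $r\le J$ add up to a sum of i.i.d. copies of $\bar W(0,2^J)$. They therefore obey Donsker's theorem with variance $\tau_J^2=2^{-J}\operatorname{var}W(0,2^J)$. Since $|\tau_{J+1}-\tau_J|\le C2^{-J/2}$, the $\tau_J$ converge. Letting $J\to\infty$ and using Theorem 3.2 of Billingsley (1999) proves both claims. ∎

The next proof adapts to a random environment an ergodicity argument known for quasi-Bernoulli measures, see Heurteaux (1998) and Feng and Lau (2002).

**Lemma 3.** *$\Lambda$ is differentiable at $\kappa$, and $\mu=\Lambda'(\kappa)>0$.*

*Proof.* Let $Q_j$ be the law of $(F_t,v_t)_{0\le t<j}$ reweighted by $L(0,j)$. The shocks keep their original law under $Q_j$.

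For $r>j$, average the marginals of $Q_r$ over all windows of length $j$. By (B.2), the average has a density in $[C_0^{-2},C_0^2]$ with respect to $Q_j$. Let $r\to\infty$ along a subsequence on which these densities converge weakly in $L^2(Q_j)$ for every $j$. The limits are consistent and shift invariant. They define a stationary law $Q$ whose marginal on $j$ coordinates lies between $C_0^{-2}Q_j$ and $C_0^2Q_j$.

By (B.2), $Q(D\cap D')\ge C_0^{-7}Q(D)Q(D')$ whenever $D$ depends on the coordinates before $j$ and $D'$ on those from $j$ on. Taking $D'$ invariant and approximating its complement by $D$ shows that $Q$ is ergodic.

The variable $\log A_0$ is bounded below and has $Q_1$-mean $Eg_0'(\kappa)$, which is finite by convexity and (A.1). So Kingman's theorem applies under $Q$ to $\log U+K$. It follows that $\ell_j=j^{-1}\log U(0,j)$ tends to a finite constant $\mu$, $Q$-almost surely and hence in $Q_j$-probability.

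For fixed real $h$ and large $j$, let
$$R_j(h)=W(0,j;\kappa+h/j)-W(0,j)=\log E_{Q_j}(e^{h\ell_j}\mid F).$$
By convexity and (B.1), $|R_j(h)|\le C|h|j^{-1}\sum_{t<j}\xi_t$, which is bounded in $L^2$. Using this bound at $2h$ and the Cauchy–Schwarz inequality, the event $|\ell_j-\mu|>\delta$ contributes $o_P(1)$ to the conditional expectation, for every $\delta>0$. Thus $R_j(h)\to h\mu$ in probability and in $L^1$.

Lemma 1 gives $|j\Lambda(\kappa+h/j)-ER_j(h)|\le2\bar uK$. Hence the one-sided derivatives satisfy $|h\Lambda'_\pm(\kappa)-h\mu|\le2\bar uK$ for $\pm h>0$. Letting $|h|\to\infty$ shows that both equal $\mu$. Finally, $\mu>0$ by convexity, since $\Lambda(1)<0=\Lambda(\kappa)$. ∎

From now on, write
$$S_j=\log U(-j,0),\quad w_j(u)=W(-j,0;u),\quad w_j=w_j(\kappa),\quad H(x)=P_F(\sigma_0^2>e^x).$$

**Lemma 4.** *As $M\to\infty$,*
$$\sup_{0\le x\le\mu M}\big|\log H(x)+\kappa x-w_{\lfloor x/\mu\rfloor}\big|=o_P(\sqrt M).$$

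*Proof.* Fix $\eta\in(0,1)$. Let $\Omega$ be the maximum of $|w_j-w_{j'}|$ over $j,j'\le3M$ with $|j-j'|\le3\eta M$. By Lemma 2, $\max_{j\le3M}|w_j|=O_P(\sqrt M)$, and $\Omega/\sqrt M\to0$ in probability as $M\to\infty$ and then $\eta\to0$.

By Lemmas 1 and 3, there are $h>0$ with $\kappa\pm h\in(0,\bar u)$ and a finite random variable $D$ such that
$$w_j(\kappa\pm h)\le\pm h\mu j+h\mu\eta j/4+D\qquad\text{for all }j. \tag{B.3}$$
Put $z=x/\mu$. All the bounds below are uniform in $z\in[0,M]$.

*Upper bound.* By (2.2), $\sigma_0^2>e^x$ implies $e^{S_j}>e^x/\{2\alpha_0(j+1)^2\}$ for some $j$. Markov's inequality then gives, for any $u_j\in(0,\bar u)$,
$$H(x)\le C\sum_{j\ge0}(j+1)^{2\bar u}\exp\{-u_jx+w_j(u_j)\}. \tag{B.4}$$
Take $u_j=\kappa+h$ for $j<z-\eta M$, and $u_j=\kappa-h$ for $j>z+\eta M$. For these $j$ we have $\eta j\le2|j-z|$, so by (B.3) the exponent is at most $-\kappa x-h\mu|j-z|/2+D$. These terms total at most
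$$\exp(-\kappa x-cM) \tag{B.5}$$
with probability tending to one. For the remaining $j$ take $u_j=\kappa$. Thus, with probability tending to one,
$$\log H(x)\le-\kappa x+w_{\lfloor z\rfloor}+\Omega+C\log M.$$

*Lower bound.* We use Cramér's change of measure. Let $r=\lfloor3M\rfloor$, and let $\tilde P$ be $P_F$ reweighted by $L(-r,0)$. By (B.2), (B.3), (A.1) and Markov's inequality, for $j\le r$,
$$\tilde P(|S_j-\mu j|>\mu\eta M)\le C\exp(-h\mu\eta M/4+D-w_j),$$
$$\tilde P(S_j-S_{j-1}>M^{1/3})\le C\exp(-hM^{1/3}+C\xi_{-j}).$$
The second bound uses $S_j-S_{j-1}\le K+\log A_{-j}$. So, with probability tending to one, the event $\mathcal E$ that none of these deviations occurs has $\tilde P(\mathcal E)\ge1/2$.

Let $T$ be the first $j\ge0$ with $S_j\ge x-\log\alpha_0$. By (2.2), $H(x)\ge P_F(T<\infty)$. On $\mathcal E$, for large $M$, we have $|T-z|\le2\eta M$ and $S_T\le x+2M^{1/3}$. The event $\{T=j\}$ depends only on $v_{-j},\dots,v_{-1}$, so (B.2) gives
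$$\frac12\le C_0\sum_{|j-z|\le2\eta M}E_F\big(e^{\kappa S_j-w_j};\,T=j,\ S_j\le x+2M^{1/3}\big)\le C_0\,e^{\kappa x+2\kappa M^{1/3}-w_{\lfloor z\rfloor}+\Omega}H(x).$$
Combine the two bounds, and let $M\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 1.** By stationarity take $t=0$. Let $\bar H_t(x)=p^{-1}\sum_iP_F(\sigma_{i,t}^2>e^x)$, and apply Lemma 4 to every group.

In each group $w_j/j\to0$ almost surely. By (A4), the approximation to $\log H(x)$ for any other group therefore exceeds that for the leading group by at most a finite random constant, uniformly in $x\ge0$. With (A1), this gives
$$\sup_{0\le x\le2\mu N}\big|\log\bar H_0(x)+\kappa x-w_{\lfloor x/\mu\rfloor}\big|=o_P(\sqrt N). \tag{B.6}$$

Fix $\delta>0$ and let
$$x_k^\pm=\kappa^{-1}\{\log(p/k)+w_{N_k}\pm2\delta\sqrt N\}.$$
Uniformly in $k$, $x_k^\pm/\mu=N_k+O_P(\sqrt N)$. Since $\inf_j(\kappa\mu j+w_j)>-\infty$, all the $x_k^+$ are positive with probability tending to one. If $x_k^-<0$, the bound $\log\lambda_{k,0}\ge\log\alpha_0$ suffices from below. In the remaining cases, (B.6) and Lemma 2 give
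$$p\bar H_0(x_k^+)\le ke^{-\delta\sqrt N},\qquad p\bar H_0(x_k^-)\ge ke^{\delta\sqrt N}$$
for all $k$, with probability tending to one.

Given the shocks, the number of variances above $e^x$ is a sum of independent indicators with mean $p\bar H_0(x)$. Chernoff's bounds yield
$$P_F(\log\lambda_{k,0}>x_k^+)\le e^{k(1-\delta\sqrt N)},\qquad P_F(\log\lambda_{k,0}\le x_k^-)\le\exp(-ke^{\delta\sqrt N}/8).$$
The sums of these bounds over $k\ge1$ tend to zero, which proves (3.1).

We turn to $Z_{k,0}$. By (1.2), $1+\epsilon_{i,0}^2\le C\sigma_{i,1}^2$. Choose $b\in(0,1]$, depending only on $F_0$, with $P_F(v_{i,0}^2\ge b)\ge1/2$. Then
$$\tfrac12\bar H_0(x-\log b)\le p^{-1}\sum_iP_F\{\log(1+\epsilon_{i,0}^2)>x\}\le\bar H_1(x-\log C).$$
So the middle expression also satisfies (B.6), and the same argument proves (3.1) for the ordered values of $\log(1+\epsilon_{i,0}^2)$. The map $y\mapsto\log(1+y^2)$ is 1-Lipschitz, so by (A2) these differ from the $Z_{k,0}$ by $O_P(1)$, uniformly in $k$.

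The first matrix in (1.4) is positive semidefinite of rank at most $q$. For $k>q$, the $k$th eigenvalue of (1.4) thus lies between $\lambda_{k,0}$ and $\lambda_{k-q,0}$, and $\log\{k/(k-q)\}$ is bounded. This gives the claim for the full matrix. Finally, (3.2) follows from (3.1) and Lemma 2. ∎

## Appendix C. Proof of Theorem 2

Take $t=0$. Now $S_j=\sum_{l=1}^j\log A_{-l}$ and $w_j(u)=\sum_{l=1}^jg_{-l}(u)$. Fix a compact neighbourhood $I\subset(0,\bar u)$ of $\kappa$. For $u\in I$, the law of $v_t$ reweighted by $A_t^ue^{-g_t(u)}$ satisfies
$$\Pr(\log A_t>y)\le\exp(-cy+C\xi_t),\qquad y\ge0, \tag{C.1}$$
and $\log A_t\ge\log\gamma_1$. The derivatives of $g_t$ are cumulants of $\log A_t$ under this law, so $\sup_I|g_t^{(r)}|\le C\xi_t^r$ for $r\le3$. In particular $\chi=Eg_t''(\kappa)$. It is positive, since otherwise $\Lambda$ would be linear.

By Kolmogorov's inequality and the law of large numbers, uniformly in $j\le2N$,
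$$w_j'(\kappa)=\mu j+O_P(\sqrt N),\qquad w_j''(\kappa)=\chi j+O_P(\sqrt N),\qquad \sup_I(|w_j''|+|w_j'''|)\le CN, \tag{C.2}$$
the last with probability tending to one.

All the estimates below are uniform over $|x-\mu N|\le C_1\sqrt N$, for any fixed $C_1$. Define
$$\Phi_j(h)=w_j(\kappa+h)-hx-w_N,\qquad \Gamma_R=\max_{|j-N|\le RN^{2/3}}\Big\{w_j-w_N-\frac{\mu^2(j-N)^2}{2\chi N}\Big\}\ge0,$$
where $R\ge1$. For $j-N=O(N^{2/3})$ and $h=O(N^{-1/3})$, Taylor's formula and (C.2) give
$$\Phi_j(h)=w_j-w_N+h\mu(j-N)+h^2\chi N/2+O_P(N^{1/6}). \tag{C.3}$$
The quadratic in $h$ is minimised at $h_j=-\mu(j-N)/(\chi N)$.

*Upper bound.* With $u_j=\kappa+h$, the exponent in (B.4) equals $-\kappa x+w_N+\Phi_j(h)$. We consider three ranges of $j$.

- For $|j-N|>N$, the terms are negligible by (B.5), applied with $M=2N$ and $\eta=1/4$.
- For $|j-N|\le RN^{2/3}$, take $h=h_j$. Then $\Phi_j(h)\le\Gamma_R+O_P(N^{1/6})$.
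- For the remaining $j$, take $h=-c_1(j-N)/N$ with $c_1$ small. By (C.2), $\Phi_j(h)\le w_j-w_N-c(j-N)^2/N$ with probability tending to one. Kolmogorov's inequality on dyadic ranges of $|j-N|$ shows that all these bounds are non-positive, except with probability at most $CR^{-3}$.

Outside an event of probability $CR^{-3}+o(1)$, we therefore have
$$\log H(x)\le-\kappa x+w_N+\Gamma_R+o_P(N^{1/3}).$$

*Lower bound.* Let $j^*$ attain $\Gamma_R$, and put $h=h_{j^*}$ and $u=\kappa+h$. These depend only on the shocks. Let $\tilde P$ be $P_F$ reweighted by $\exp\{uS_{2N}-w_{2N}(u)\}$.

Under $\tilde P$, the increments of $S_j$, $j\le2N$, are independent. By (C.2), their total variance is $O_P(N)$, and $S_j$ has mean $(\mu+h\chi)j+O_P(\sqrt N)$. Moreover $(\mu+h\chi)j^*=\mu N+O(N^{1/3})$.

Let $T$ be as in Lemma 4. Kolmogorov's inequality, (C.1) and (A.1) show that
$$\tilde P\big(|T-j^*|\le N^{0.6},\ S_T\le x+N^{0.3}\big)\to1$$
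in probability. For $|j-j^*|\le N^{0.6}$, (C.3) and Donsker's theorem at the scale $N^{2/3}$ give $\Phi_j(h)=\Gamma_R+o_P(N^{1/3})$. Since $H(x)\ge\tilde E\{e^{-uS_T+w_T(u)};T\le2N\}$, we obtain
$$\log H(x)\ge-\kappa x+w_N+\Gamma_R-o_P(N^{1/3}).$$

*Conclusion.* At these levels $x$, the other groups are exponentially negligible by Lemma 4 and (A4). Apply the counting argument of Theorem 1 at
$$x^\pm=\kappa^{-1}(\log p+w_N+\Gamma_R\pm\delta N^{1/3})=\mu N+O_P(\sqrt N).$$
It gives $|\kappa\log\lambda_{k,0}-\log p-w_N-\Gamma_R|\le\delta N^{1/3}$ with probability at least $1-CR^{-3}-o(1)$. By Donsker's theorem,
$$N^{-1/3}\Gamma_R\xrightarrow{d}\max_{|y|\le R}\{\tau B(y)-\mu^2y^2/(2\chi)\}.$$
Letting $R\to\infty$ and using Brownian scaling completes the proof. ∎

## Appendix D. Proofs of Proposition 1 and Theorems 3 and 4

**Proof of Proposition 1.** (i) We have $u\log\gamma_1\le g_t(u)\le C_u+u\log^+\zeta_t^2$, so $g_t(u)$ has moments of all orders. As $u\to\infty$, $g_t(u)/u$ increases to infinity. Monotone convergence gives (A3).

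Put $x_t=\log\zeta_t^2$ and $\Psi(x)=E\log(\alpha_1e^xe_{1,1}^2+\gamma_1)$. The derivative $\Psi'$ is positive and increasing. For $0\le t<j$, $U(0,j)$ is affine in $v_t^2$ with non-negative coefficients. Keeping only the paths which step from $t$ to $t+1$, and using Lemma 1 twice,
$$v_t^2\frac{\partial U(0,j)}{\partial v_t^2}\ge U(0,t)\,\alpha_1v_t^2\,U(t+1,j)\ge e^{-2K}U(0,j)\frac{\alpha_1v_t^2}{A_t}.$$
Both $U(0,j)^u$ and $\alpha_1v_t^2/A_t$ increase with $v_t^2$, so they are non-negatively correlated under $P_F$. Hence
$$\frac{\partial W(0,j;u)}{\partial x_t}\ge ue^{-2K}\Psi'(x_t). \tag{D.1}$$
The increments of $E\{W(0,j)\mid x_t=x\}$ therefore dominate those of $\kappa e^{-2K}\Psi(x)$. Since the $x_t$ are independent,
$$\operatorname{var}W(0,j)\ge\sum_{t=0}^{j-1}\operatorname{var}E\{W(0,j)\mid x_t\}\ge j\kappa^2e^{-4K}\operatorname{var}\Psi(x_0).$$
The last variance is positive unless $\zeta_t$ is constant.

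(ii) Here $g_t(u)$ takes two finite values, both tending to infinity with $u$, so (A3) holds. A unit variance Laplace variable is normal with a standard exponential variance. As $\kappa>1$, Jensen's inequality makes $g_t(\kappa)$ strictly larger in the Laplace case than in the normal case. Thus $\tau>0$. ∎

**Lemma 5.** *Assume (A1), and let the innovations be a scale mixture of normals. Let $\epsilon^*_{i,t}$, $t\ge1$, be generated by (1.2) from the same innovations, with $\epsilon^*_{i,t}=\sigma^*_{i,t}=0$ for $t\le0$. For $l\ge1$, the total variation distance between the laws of $\{(\epsilon_t)_{t\le0},(\epsilon_t)_{t\ge l}\}$ and $\{(\epsilon_t)_{t\le0},(\epsilon^*_t)_{t\ge l}\}$ is at most $Cp\varrho^{\,l}$.*

*Proof.* Condition on all the $\zeta_t$ and on the innovations before time $l$. In either process, each error from time $l$ on is normal given its predecessors, with variance $\zeta_t^2$ times the output of (1.2).

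Evaluate both recursions along the same path of errors from time $l$ on. The difference $\Delta_{i,t}$ between their outputs does not depend on that path, because
$$\Delta_{i,t}=\sum_{1\le j\le t-l}\gamma_j\Delta_{i,t-j}+\sum_{j>t-l}(\alpha_jv_{i,t-j}^2+\gamma_j)(\sigma_{i,t-j}^2-\sigma_{i,t-j}^{*2}).$$
By (2.2), $\sigma_{i,t}^2-\sigma_{i,t}^{*2}$ is non-negative with mean at most $C\varrho^{\,t}$. As $\sum_j\gamma_j<1$, it follows that $\Delta_{i,t}\ge0$ and $E\sum_{t\ge l}\Delta_{i,t}\le C\varrho^{\,l}$.

The Kullback–Leibler divergence between $N(0,\zeta^2a)$ and $N(0,\zeta^2b)$ is at most $(a-b)^2/(2ab)$, and here $a,b\ge\alpha_0$. By the chain rule and Pinsker's inequality, the conditional total variation distance is at most $C\sum_i\sum_{t\ge l}\Delta_{i,t}$. Taking expectations proves the lemma. ∎

**Proof of Theorem 3.** (i) The coefficients decrease in $l$, so take $l=\lfloor(1-\delta)\log p/(\kappa\mu)\rfloor$. With $k=\lceil p^\delta\rceil$ and $k'=\lceil p^{1-\delta}\rceil$, let
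$$V^+=\kappa(Z_{1,l}-Z_{k,l})-\log k,\qquad V^-=\kappa Z_{k',0}-\log(p/k').$$
The first is a function of $Y_l$, and the second a function of $Y_0$. By Theorem 1 and Lemmas 1 and 2, both equal $W(-\lfloor\delta N\rfloor,0)+o_P(\sqrt N)$.

After division by $\sqrt N$, they therefore converge jointly to the same $N(0,\delta\tau^2)$ variable. So the events $\{V^+>0\}$, $\{V^->0\}$ and their intersection all have probability tending to $1/2$, and $\alpha^Y(l)\to1/4$. Setting the mean in (1.1) to zero gives the claim for $\alpha^\epsilon(l)$.

(ii) This follows from Lemma 5, because $(\epsilon_t^*)_{t\ge l}$ is independent of $(\epsilon_t)_{t\le0}$. ∎

**Proof of Theorem 4.** (i) Theorem 1 with $k=1$ gives
$$\hat\kappa/\kappa=1-W(t-N,t)/\log p+o_P\{(\log p)^{-1/2}\}.$$
The first claim follows from Lemma 2, since $N\sim\log p/(\kappa\mu)$. The second follows on multiplying this expansion by that of $\kappa Z_{k,t}$.

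(ii) Dividing (1.2) by $e^\theta$ shows that the errors under $P_\theta$ are those of the original recursion with $x_t=\log\zeta_t^2$ replaced by $x_t+\theta$. The same is true of $U$. By (D.1),
$$\Lambda_{\theta+h}(u)-\Lambda_\theta(u)\ge he^{-2K}E\Psi'(x_0-1),\qquad u\ge1,\quad -1\le\theta<\theta+h\le0.$$
Choose $\bar u$ so that (A3) holds at $\theta=-1$, and hence at every $\theta$. The convex functions $\Lambda_\theta$ are uniformly bounded on $[0,\bar u+1]$, so they are uniformly Lipschitz on $[1,\bar u]$. Taking $u=\kappa(\theta)$ above gives
$$\kappa(\theta)-\kappa(\theta+h)\ge c_2h \tag{D.2}$$
for some $c_2>0$.

Apply Lemma 5, shifted in time, with $l=\lceil C\log p\rceil$ and $C$ large. Its constants are uniform in $\theta$. Up to $o(1)$ in total variation, the data are then a fixed function of $n+l$ of the variables $x_t+\theta$ and of independent variables whose law does not involve $\theta$.

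For Student innovations, $-x_t$ is a shifted log-gamma variable. A shift by $h\le1$ thus has Kullback–Leibler divergence at most $Ch^2$. So the total variation distance between the laws of the data under $P_\theta$ and $P_{\theta+h}$ is at most $Ch\sqrt{n+l}+o(1)$. For $h=c_3(n+\log p)^{-1/2}$, with $c_3$ small and $p$ large, this is at most $1/2$.

Let $\pi(\theta)=P_\theta\{|\tilde\kappa-\kappa(\theta)|\ge c_2h/2\}$. By (D.2), $\pi(\theta)+\pi(\theta+h)\ge1/2$. Integrating over $[-1,-h]$ gives $\int_{-1}^0\pi(\theta)d\theta\ge(1-h)/4$, and $h\to0$. ∎
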